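# Accident or Sabotage? A Post-Crash Hypothesis Testing Game over Small-Noise Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle has crashed, and a detector must decide from the recorded path whether the cause was natural disturbance or an injected signal. We study this decision as a zero-sum game against an open-loop attacker. For nonlinear dynamics with additive noise and a unique, regular most likely crash path, we find the value and asymptotically optimal strategies as the noise vanishes. In this limit, the record is worthless as evidence exactly when two convexity conditions hold along that path. We then minimize the limiting value over scalar autopilots with gain at most $M$, most likely crash time $t^*$, and equal restoring drift at the start and at the shore. The optimal error exponent is $\frac2\pi Mt^*$ to first order, and we determine the next two terms.

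## I. Introduction

The yacht experiment of Bhatti and Humphreys [1] showed that a hostile input can pass for wind and current. Tanaka, Sawada, Watanabe and Iwamoto [2] turned this observation into a game. An attacker adds an open-loop drift to a Brownian vehicle, and a detector examines the path afterwards. Their saddle point consists of a constant bias and a threshold on the final position, and the miss probability decays exponentially with the horizon.

That detector succeeds because a large deviation is unlikely on a normal voyage. An inquiry into a wreck is in a different position. It is opened only because a large deviation has occurred, and a rule that treats the deviation as proof of an attack will attribute every accident to sabotage. Its null hypothesis should be the nominal law *conditioned on the crash*. This raises two questions. Can an attacker who never observes the vehicle make the crash look like an accident? If so, how should the autopilot be designed to prevent it?

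Stealthiness is usually measured against the unconditioned nominal law. This is so in discrete time [3], and in the recent continuous-time work on nonlinear systems [4], partially observed systems [5] and quickest detection [6]. Watermarking defenses [7] rely on an excitation kept secret from the attacker. Separately, the Gaussian fluctuations of rare small-noise events are well studied [8]–[10], as are feedback laws for simulating such events [11]. We use those ideas to describe accidents. To our knowledge, neither the attribution game nor the design problem below has been considered. The contributions are as follows.

1. Assuming a unique, regular most likely crash path, we solve the game in the small-noise limit, in any dimension. The attacker adds a specific Gaussian dither to the most likely disturbance, and the detector uses a quadratic test. In contrast to [2], the value does not tend to zero, and randomization can be necessary.
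2. In the same setting, we characterize the systems in which no test is asymptotically better than ignoring the record. For a scalar autopilot, this happens exactly when the restoring drift is concave and nondecreasing.
3. For scalar autopilots with gain bound $M$, most likely crash time $t^*$ and equal drift at both ends of the route, we determine the smallest limiting value up to a constant factor as $Mt^*\to\infty$. A constant autopilot provides no evidence, while an arbitrarily small, publicly known ripple on it attains the optimal exponent $\frac2\pi Mt^*$. The converse follows from a spectral sum rule.

*Notation.* $\Phi$ is the standard normal distribution function, and $Y_1,Y_2,\dots$ are independent standard normal variables. We write $r^\pm=\max\{\pm r,0\}$, entrywise for sequences. The $L^2$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Subscripts $t,x$ denote partial derivatives, and $\preceq$ is the semidefinite order.

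## II. Problem formulation

The state $x(t)\in\mathbb R^n$ obeys
$$dx=b(t,x)\,dt+\theta(t)\,dt+\delta\,dw,\qquad x(0)=0,\quad 0\le t\le T. \tag{1}$$
Here $w$ is a standard Brownian motion. The closed-loop drift $b$ is smooth, has bounded first and second $x$-derivatives, and is known to both players. The attacker chooses $\theta\in L^2([0,T];\mathbb R^n)$ in advance, and $\mu_\theta$ denotes the resulting law of $x$. We study the limit $\delta\to0$. After time and space are divided by the horizon, the long-horizon dynamics of [2] take this form with $b=0$.

The unsafe region is $\{h(t,x)\le0\}$, where $h$ is smooth and $h(0,0)>0$. Whereas [2] uses a terminal condition, here the voyage ends at first contact:
$$\tau=\inf\{t:h(t,x(t))\le0\},\qquad \mathcal A=\{\tau\le T\}.$$
The *record* is the stopped path $x(\cdot\wedge\tau)$. A test $\phi$ is a Borel function of the record with values in $[0,1]$. On the crash event $\mathcal A$, it is the probability of declaring sabotage. Off $\mathcal A$ we set $\phi=1$, since the attacker has then failed. Define
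$$\alpha(\phi)=\mathbb E^{\mu_0}[\phi\mid\mathcal A],\qquad \beta(\theta,\phi)=\mathbb E^{\mu_\theta}[1-\phi].$$
Thus $\alpha$ is the fraction of accidents attributed to sabotage, and $\beta$ is the probability that the attack causes a crash which is ruled an accident.

Fix $\epsilon\in(0,\frac12)$, and call $\phi$ admissible if $\alpha(\phi)\le\epsilon$. With infima over admissible tests, let
$$p_\delta=\inf_\phi\sup_\theta\beta(\theta,\phi),\qquad m_\delta=\sup_\nu\inf_\phi\int\beta(\theta,\phi)\,\nu(d\theta),\qquad d_\delta=\sup_\theta\inf_\phi\beta(\theta,\phi),$$
where $\nu$ ranges over distributions of attack signals. Then $d_\delta\le m_\delta\le p_\delta\le1-\epsilon$. The last bound comes from the test that equals $\epsilon$ on $\mathcal A$.

Let $\mathcal I(x)=\frac12\int_0^T|\dot x-b(t,x)|^2dt$ be the action of a path. We assume the following throughout.

**Assumption 1.**

(i) $\mathcal I$ has a unique minimizer $x^*$ on $\mathcal A$, and $x^*$ is unsafe at exactly one time $t^*\in(0,T)$.

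(ii) The left derivative of $h(t,x^*(t))$ at $t^*$ is negative.

(iii) Near the arc $\{(t,x^*(t)):t\le t^*\}$ there is a smooth solution $S$ of
$$S_t+b\cdot S_x-\tfrac12|S_x|^2=0. \tag{2}$$
It vanishes on $\{h=0\}$ near the point of impact, and $\dot x^*=b-S_x$ along the arc.

This is a local form of the strong regularity condition of [8]. We verify it directly in our examples.

## III. Preliminaries

### A. The law of an accident

Continue $x^*|_{[0,t^*]}$ by the equation $\dot{\bar x}=b-S_x$ to a path $\bar x$ on $[0,t']$, where $t^*<t'<T$. Choose $t'-t^*$ and $r>0$ so small that $h(t,\bar x(t))<0$ on $(t^*,t']$, that (2) holds in the tube $\{t\le t',\ |x-\bar x(t)|\le r\}$, and that $S=0$ wherever $h=0$ in this tube. Outside the tube, modify $S$ to be smooth with compact support.

Set $\bar\theta(t)=-S_x(t,\bar x(t))$ on $[0,t']$, and $\bar\theta=0$ afterwards. On $[0,t^*]$, define along $x^*$ the matrices
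$$A=b_x,\qquad P=S_{xx},\qquad B=\sum_{k=1}^n\bar\theta_k\,(b_k)_{xx}.$$
The normalized residual
$$z(t)=\frac1\delta\Big(x(t)-\int_0^t\big[b(s,x(s))+\bar\theta(s)\big]ds\Big)$$
and the path $x$ determine each other causally. Under the attack $\theta=\bar\theta+\delta u$, we have $dz=u\,dt+dw$.

Let $d\xi=A\xi\,dt+dz$ with $\xi(0)=0$. Gronwall's inequality gives
$$x-\bar x=O(\delta\|z\|_\infty)\ \text{ on }[0,t'],\qquad x-\bar x-\delta\xi=O(\delta^2\|z\|_\infty^2)\ \text{ on }[0,t^*]. \tag{3}$$
By Assumption 1(i)–(ii), it follows that $\tau=t^*+O(\delta)$ for each fixed $z$.

Let $G$ be the Gaussian law of $z$ defined by $dz=-P\xi\,dt+dw$ on $[0,t^*]$ and $dz=dw$ afterwards. It does not depend on $\delta$. The next lemma uses the classical change of measure behind [8], [11].

**Lemma 1.** *The total variation distance between the laws of the record under $\mu_0(\cdot\mid\mathcal A)$ and under $G$ tends to zero as $\delta\to0$.*

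*Proof.* Let $\mu_{\rm fb}$ be the law of (1) under the feedback $\theta=-S_x(t,x)\mathbf 1_{\{t\le t'\}}$. We compare both laws with $\mu_{\rm fb}$.

Let $E$ be the event that $\tau\le t'$ and the path stays in the tube until $\tau$. Under $\mu_{\rm fb}$, we have $x\to\bar x$ uniformly on $[0,t']$ in probability. Hence $\mu_{\rm fb}(E)\to1$ and $\tau\to t^*$ in probability. On $E$, Itô's formula and (2) give
$$\int_0^\tau S_x\cdot(dx-b\,dt)+\frac12\int_0^\tau|S_x|^2dt=-S(0,0)-\frac{\delta^2}2\int_0^\tau\operatorname{tr}S_{xx}\,dt .$$
By Girsanov's theorem, the likelihood ratio of the record on $E$ is therefore
$$\frac{d\mu_0}{d\mu_{\rm fb}}=e^{-S(0,0)/\delta^2}\exp\Big(-\frac12\int_0^\tau\operatorname{tr}S_{xx}\,dt\Big).$$
The last factor is bounded and converges in probability to a positive constant. So the laws of the record under $\mu_0(\cdot\mid E)$ and $\mu_{\rm fb}$ are at distance $o(1)$, and $\mu_0(E)\asymp e^{-S(0,0)/\delta^2}$.

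Along the arc, $\frac d{dt}S=-\frac12|S_x|^2$. After $t^*$, minimality forces $\dot x^*=b$. Thus $S(0,0)=\mathcal I(x^*)$. The Freidlin–Wentzell theorem [12] states that $\mathcal I$ has compact sublevel sets and that $\limsup\delta^2\log\mu_0(\mathcal B)\le-\inf_{\mathcal B}\mathcal I$ for closed $\mathcal B$.

By Assumption 1(i), every path in $\mathcal A$ close enough to $x^*$ lies in $E$. Hence $\mathcal A\setminus E$ lies in a closed subset of $\mathcal A$ that excludes $x^*$. The infimum of $\mathcal I$ on that set exceeds $\mathcal I(x^*)$, so $\mu_0(E\mid\mathcal A)\to1$.

Finally, under $\mu_{\rm fb}$ the drift of $z$ on $[0,t']$ is $-\delta^{-1}[S_x(t,x)-S_x(t,\bar x)]$. By (3), it differs from the drift under $G$ by $O(\delta\|z\|_\infty^2)$ before $t^*$, and by $O(\|z\|_\infty)$ afterwards. All moments of $\|z\|_\infty$ are finite under $G$. The relative entropy of $G$ with respect to $\mu_{\rm fb}$ on $[0,t^*+\sqrt\delta]$ is therefore $O(\sqrt\delta)$. Since $G(\tau\le t^*+\sqrt\delta)\to1$, Pinsker's inequality completes the proof. ∎

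### B. The fluctuation operator

For $u\in L^2([0,t^*];\mathbb R^n)$, let $\dot\xi_u=A\xi_u+u$ with $\xi_u(0)=0$. Define a self-adjoint operator $K$ by
$$\langle u,Ku\rangle=\xi_u(t^*)^\top P(t^*)\,\xi_u(t^*)-\int_0^{t^*}\xi_u^\top B\,\xi_u\,dt. \tag{4}$$
The map $u\mapsto\xi_u$ is Hilbert–Schmidt, so $K$ is trace class. Let $(e_j)$ be an orthonormal eigenbasis, with eigenvalues $\kappa=(\kappa_j)$. We extend each $e_j$ by zero beyond $t^*$.

**Lemma 2.** *We have*
$$\langle u,(I+K)u\rangle=\|u+P\xi_u\|^2, \tag{5}$$
*and every $\kappa_j>-1$. Under $G$, the variables $Z_j=\int_0^{t^*}e_j\cdot dz$ are independent, with laws $\mathcal N(0,(1+\kappa_j)^{-1})$.*

*Proof.* Differentiating (2) twice gives $\dot P+A^\top P+PA=P^2+B$. Hence
$$\tfrac d{dt}\big(\xi_u^\top P\xi_u\big)=|P\xi_u|^2+2u^\top P\xi_u+\xi_u^\top B\xi_u,$$
and integration gives (5). So $I+K=C^*C$, where $Cu=u+P\xi_u$. The operator $C$ is invertible, being the identity plus a Volterra operator with bounded kernel.

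Under $G$ we have $dw=dz+P\xi\,dt$, and stochastic Fubini gives $\int v\cdot dw=\int C^*v\cdot dz$. Taking $v=(C^*)^{-1}e_j$ shows that the $Z_j$ are centered and jointly Gaussian, with covariances $\langle e_j,(I+K)^{-1}e_k\rangle$. ∎

### C. A Neyman–Pearson problem for variances

For any summable sequence $\kappa$ with entries greater than $-1$, consider the hypotheses
$$H_0:\ Z_j=Y_j/\sqrt{1+\kappa_j}\ \text{ for all }j,\qquad H_1:\ Z_j=Y_j\ \text{ for all }j.$$
Let $V(\kappa)$ be the smallest type II error at level $\epsilon$. The two laws are equivalent, with likelihood ratio proportional to $\exp(\frac12\sum\kappa_jZ_j^2)$. Hence $V(0)=1-\epsilon$, and for $\kappa\ne0$,
$$V(\kappa)=\Pr\Big\{\sum\kappa_jY_j^2\le q\Big\}\in(0,1-\epsilon),\quad\text{where }\Pr\Big\{\sum\frac{\kappa_j}{1+\kappa_j}Y_j^2>q\Big\}=\epsilon. \tag{6}$$
We use three elementary properties.

- **(V1)** A test of size at most $\epsilon+\eta$ becomes admissible when multiplied by $\epsilon/(\epsilon+\eta)$, and its type II error rises by at most $\eta/\epsilon$. Vanishing total variation errors can therefore be ignored, both here and in the game. In particular, $V$ is continuous on sequences of a fixed finite length.
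- **(V2)** $V(\kappa_1,\dots,\kappa_N)\downarrow V(\kappa)$. Indeed, the $H_0$-conditional expectations of the optimal test given $Z_1,\dots,Z_N$ have size $\epsilon$ and converge to it almost surely under both laws.
- **(V3)** If $0\le\kappa\le\kappa'$ entrywise, then $V(\kappa')\le V(\kappa)$, because the optimal test for $\kappa$ remains admissible for $\kappa'$.

The next estimate follows the method of Strassen; see [13].

**Lemma 3.** *For a finite sequence $\kappa\ge0$, put $\varrho_j=(1+\kappa_j)^{-1}$ and*
$$D=\tfrac12\sum(-\log\varrho_j-1+\varrho_j),\qquad W=\tfrac12\sum(1-\varrho_j)^2. \tag{7}$$
*Then, with an error bounded in terms of $\epsilon$ only,*
$$-\log V(\kappa)=D+\sqrt W\,\Phi^{-1}(\epsilon)+\tfrac12\log(1+W)+O(1).$$

*Proof.* The case $W=0$ is trivial. Otherwise, under $H_0$ the log-likelihood ratio of $H_0$ to $H_1$ is $\Lambda=D+\frac12\sum(1-\varrho_j)(1-Y_j^2)$, which has variance $W$. If $q_0$ is its $\epsilon$-quantile, then $V=\mathbb E[e^{-\Lambda};\Lambda\ge q_0]$.

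Since $0\le1-\varrho_j<1$, the third absolute moments of the summands total $O(W)$. The Berry–Esseen error is therefore $O(W^{-1/2})$. For large $W$, this gives $q_0=D+\sqrt W\,\Phi^{-1}(\epsilon)+O(1)$. It also shows that each unit interval has probability $O(W^{-1/2})$, and that $[q_0,q_0+c_\epsilon]$ has probability at least $W^{-1/2}$ for a suitable constant $c_\epsilon$. Thus $V\asymp e^{-q_0}W^{-1/2}$.

For bounded $W$, Chebyshev's inequality gives a constant $c'_\epsilon$ with $|q_0-D|\le c'_\epsilon$ and $\Pr\{q_0\le\Lambda\le D+c'_\epsilon\}\ge\frac14$. Thus $V\asymp e^{-D}$. ∎

## IV. Main Results

**Theorem 1.** *Under Assumption 1, let $\kappa$ be the eigenvalue sequence of $K$. Then*
$$\lim_{\delta\to0}p_\delta=\lim_{\delta\to0}m_\delta=V(\kappa^+),\qquad\lim_{\delta\to0}d_\delta=V(\kappa).$$
*The randomized open-loop attack*
$$\theta^*=\bar\theta+\delta\sum_{\kappa_j<0}\sqrt{\frac{-\kappa_j}{1+\kappa_j}}\;Y_j\,e_j \tag{8}$$
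*is asymptotically optimal. So are the quadratic tests (11) below, when $\delta\to0$ and then $N\to\infty$. Moreover:*

*(a) $\lim p_\delta=1-\epsilon$ if and only if $P(t^*)\preceq0$ and $B(t)\succeq0$ on $[0,t^*]$.*

*(b) $\lim d_\delta=\lim p_\delta$ if and only if $P(t^*)\succeq0$ and $B(t)\preceq0$ on $[0,t^*]$.*

**Remark 1.** Conditioning on a crash makes some components of the disturbance more variable and others less variable. An open-loop attacker can add variance but cannot remove it. The evidence of sabotage therefore lies in the components with $\kappa_j>0$.

For the design problem, consider a scalar vehicle whose autopilot steers it away from a shore at distance $\ell>0$:
$$dx=-f(x)\,dt+\theta\,dt+\delta\,dw,\qquad h=\ell-x. \tag{9}$$
Here $f>0$ is smooth with bounded derivatives, and $t^*:=\int_0^\ell dx/f(x)<T$. Every crash path of finite action satisfies
$$\frac12\int_0^\tau(\dot x+f)^2dt=\frac12\int_0^\tau(\dot x-f)^2dt+2\int_0^\ell f\,dx.$$
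So Assumption 1 holds, with $\dot x^*=f(x^*)$ up to $t^*$ and $S=2\int_x^\ell f$. Along $x^*$ we have $A=-f'$, $P=-2f'$ and $B=-2ff''$.

Write $\mathcal V(f)=\lim_{\delta\to0}p_\delta$. By Theorem 1(a), **$\mathcal V(f)=1-\epsilon$ if and only if $f$ is concave and nondecreasing on $[0,\ell]$.** This includes constant laws, increasing affine laws and concave saturating laws. The next theorem determines how much a different law can achieve.

**Theorem 2.** *Among the autopilots (9) with given $\ell$ and $t^*$, let $\mathcal C$ consist of those with $|f'|\le M$ on $[0,\ell]$ and $f(0)=f(\ell)$. Then $\inf_{\mathcal C}\mathcal V$ depends only on $\epsilon$ and $L=Mt^*$. For fixed $\epsilon$, as $L\to\infty$,*
$$-\log\inf_{f\in\mathcal C}\mathcal V(f)=\frac2\pi L+\sqrt{\frac{4L}{3\pi}}\;\Phi^{-1}(\epsilon)+\frac12\log L+O(1). \tag{10}$$
*Up to the $O(1)$ term, the optimum is attained by smoothed triangular waves with slopes $\pm M$. These can be chosen arbitrarily close, in supremum norm, to the constant $\ell/t^*$.*

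**Remark 2.** The ripple acts as a watermark but needs no secret key, because it responds to a disturbance that the attacker does not see. It does not worsen the exponent of the accident probability, since $S(0,0)=2\int_0^\ell f\ge2\ell^2/t^*$ by the Cauchy–Schwarz inequality. The order of limits matters: the noise vanishes first, for each fixed $f$, and no uniformity in $f$ is claimed.

Subsection IV-A proves Theorem 1. For Theorem 2, Subsection IV-B reduces the problem to gains that switch between $\pm M$. Subsection IV-C establishes a sum rule for such gains, and Subsection IV-D derives (10).

### A. Saddle point condition

*1) Optimality of the attack.* The series (8) converges in $L^2$ almost surely, because $\kappa$ is summable. Under this attack, the $Z_j$ are independent centered Gaussians. Their variance is $(1+\kappa_j)^{-1}$ if $\kappa_j<0$, and $1$ otherwise.

The path $z$ is determined by the $Z_j$ and its increments after $t^*$. Those increments form an independent Brownian motion, both under (8) and under $G$. The two laws thus differ only in the coordinates with $\kappa_j>0$, and the optimal type II error between them is $V(\kappa^+)$.

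By Lemma 1, every admissible test, regarded as a function of $z$, has size at most $\epsilon+o(1)$ under $G$, uniformly over tests. Hence $\liminf m_\delta\ge V(\kappa^+)$ by (V1). The same argument for the deterministic attack $\bar\theta$ gives $\liminf d_\delta\ge V(\kappa)$.

*2) Optimality of the test.* If $\kappa^+=0$, the test equal to $\epsilon$ on $\mathcal A$ suffices. Otherwise, fix a large $N$ and let $q_N$ be the threshold in (6) for $(\kappa_1^+,\dots,\kappa_N^+)$. Put $t_\delta=t^*-\sqrt\delta$ and $Z_j^\delta=\int_0^{t_\delta}e_j\cdot dz$. Declare an accident exactly when
$$t_\delta\le\tau\le T\quad\text{and}\quad\sum_{j\le N}\kappa_j^+(Z_j^\delta)^2\le q_N. \tag{11}$$
This decision depends only on the record. By Lemmas 1 and 2 its size tends to $\epsilon$, and (V1) makes it admissible at cost $o(1)$.

Under an arbitrary attack $\theta$,
$$Z_j^\delta=\int_0^{t_\delta}e_j\cdot dw+\vartheta_j,\qquad \vartheta_j=\frac1\delta\int_0^{t_\delta}e_j\cdot(\theta-\bar\theta)\,dt.$$
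The vector of these $N$ stochastic integrals converges in total variation to $(Y_1,\dots,Y_N)$. Total variation is translation invariant, so the approximation is uniform in $\theta$.

Anderson's inequality [14] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. It gives
$$\sup_\theta\beta(\theta,\phi)\le V(\kappa_1^+,\dots,\kappa_N^+)+o(1).$$
By (V2), $\limsup p_\delta\le V(\kappa^+)$.

*3) Deterministic attacks.* In $d_\delta$ the detector knows $\theta$, and hence $\vartheta$. We may assume $\kappa\neq0$. Replace the second condition in (11) by
$$\sum_{j\le N}\kappa_j^+(Z_j^\delta)^2-\sum_{j\le N}\kappa_j^-(Z_j^\delta-\vartheta_j)^2\le q_N',$$
where $q'_N$ is the threshold for $(\kappa_1,\dots,\kappa_N)$. Under both hypotheses we may again pass to independent Gaussian coordinates, uniformly in $\vartheta$.

Under the null hypothesis, condition on the coordinates with $\kappa_j\ge0$. The rejection region is then a translate of a symmetric convex set, so the size is at most $\epsilon+o(1)$. Under the attack, condition on the coordinates with $\kappa_j\le0$. The acceptance region is then such a translate, so $\beta\le V(\kappa_1,\dots,\kappa_N)+o(1)$. This proves $\limsup d_\delta\le V(\kappa)$.

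*4) The two criteria.* By (6), $V(\kappa^+)=1-\epsilon$ if and only if $K\preceq0$.

Next, $V(\kappa)=V(\kappa^+)$ if and only if $K\succeq0$. To see necessity, suppose that equality holds and some $\kappa_j<0$. By uniqueness in the Neyman–Pearson lemma, the indicator of $\{\sum\kappa_kZ_k^2>q\}$ agrees almost surely with a test that ignores $Z_j$. Given the other coordinates, this indicator vanishes with positive probability. It therefore vanishes almost surely, contradicting $\epsilon>0$.

Finally, $\xi_u$ in (4) ranges over all $H^1$ paths starting at zero. Paths supported near an interior time show that a sign of $K$ forces the opposite sign of $B(t)$. Bounded paths supported in a shrinking interval ending at $t^*$ show that it forces the same sign of $P(t^*)$. The converse implications are immediate from (4). This proves Theorem 1. ∎

### B. Reduction to switching gains

For the autopilot (9), let $a(t)=f'(x^*(t))=\frac d{dt}\log f(x^*(t))$. If $f\in\mathcal C$, then $|a|\le M$ and $\int_0^{t^*}a=0$. Conversely, every smooth $a$ with these properties comes from some $f\in\mathcal C$. To construct it, set $\dot x^*(t)=v_0\exp\int_0^ta$, choose $v_0$ so that $x^*(t^*)=\ell$, and define $f(x^*(t))=\dot x^*(t)$.

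By (5), the operator $K=K_a$ is given by
$$\langle u,(I+K_a)u\rangle=\|\dot\xi-a\xi\|^2,\qquad u=\dot\xi+a\xi,\quad\xi(0)=0. \tag{12}$$
Replacing $a(t)$ by $a(t/M)/M$ preserves the eigenvalues. From now on, therefore,
$$a:[0,L]\to[-1,1],\qquad\int_0^La\,dt=0.$$
Call such a gain *switching* if it takes only the values $\pm1$ and has finitely many jumps. In that case (12) defines an operator of finite rank, since $\langle u,K_au\rangle=-2\int a\,d(\xi^2)$. For smooth or switching gains, write $V_a$ for $V(\kappa^+)$.

**Lemma 4.** *If $a_k\to a$ weakly in $L^2$, and all these gains are smooth or switching, then $\limsup V_{a_k}\le V_a$. Consequently, the infimum of $V_a$ is the same over smooth gains and over switching gains.*

*Proof.* The primitives of $a_k$ converge uniformly. If $u_k\to u$ in $L^2$, the corresponding solutions $\xi_k$ therefore converge uniformly to $\xi$, and $u_k-2a_k\xi_k\to u-2a\xi$ weakly. Hence
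$$\liminf\langle u_k,K_{a_k}u_k\rangle\ge\langle u,K_au\rangle .$$
Suppose that $K_a$ has at least $j$ positive eigenvalues. Apply the max–min principle on the span of its top $j$ eigenvectors, whose unit sphere is compact. The $j$th largest eigenvalue of $K_{a_k}$ then has lower limit at least that of $K_a$. Properties (V1)–(V3) give the first claim.

A smooth gain is a weak limit of switching gains, obtained by matching its integral on each cell of a fine partition. A switching gain is a limit of smooth gains, obtained by periodic mollification. Both constructions preserve the two constraints. ∎

### C. A sum rule

For a function $g$ on $[0,\pi/2)$, write $\langle g\rangle=\frac2\pi\int_0^{\pi/2}g(\omega)\,d\omega$. We express the sums (7) as integrals of a log-determinant, in the spirit of the trace formulas of [15]. The determinant is computed by the Gelfand–Yaglom method [16].

**Lemma 5.** *Let $a$ be a switching gain, and let $D,W$ be given by (7) for the positive eigenvalues of $K_a$. There is a continuous function $\lambda$ with*
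$$0\le\lambda(\omega)\le L\sec\omega \tag{13}$$
*such that*
$$\big|D-\langle\lambda\cos^2\omega\rangle\big|\le\tfrac14,\qquad\big|W-\langle\lambda\,(6-8\cos^2\omega)\cos^2\omega\rangle\big|\le\tfrac14. \tag{14}$$
*For the square wave with $k$ equal periods, $\lambda(\omega)\to\log\cosh(L\sec\omega)$ pointwise as $k\to\infty$.*

*Proof.* **Step 1: the determinant.** Let $t_1<\dots<t_m=L$ be the jump times together with $L$. Put $\gamma_l=a(t_l-)-a(t_l+)$, with $a(L+)=0$. Give $\{\xi\in H^1:\xi(0)=0\}$ the squared norm $\int(\dot\xi^2+\xi^2)$. Let $J$ be the finite-rank operator on this space with quadratic form
$$2\int_0^La\,\xi\dot\xi\,dt=\sum_l\gamma_l\,\xi(t_l)^2 .$$
Since $a^2=1$, the positive definite forms $\|\dot\xi\pm a\xi\|^2$ are represented by $I\pm J$. Write the nonzero eigenvalues of $J$ as $-s_j$. Then $|s_j|<1$, and by (12) the nonzero eigenvalues of $K_a$ satisfy
$$1+\kappa_j=\frac{1+s_j}{1-s_j}.$$

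The reproducing kernel of the space is
$$\Gamma(t,s)=\frac{\sinh t\,\cosh(L-s)}{\cosh L}-\sinh\big((t-s)^+\big).$$
For $c\in\mathbb C$, $\det(I+cJ)$ equals the determinant of the matrix $I+c\,[\Gamma(t_k,t_l)\gamma_l]$. This matrix is a rank-one perturbation of a unit lower triangular matrix. The matrix determinant lemma gives
$$\cosh L\,\det(I+cJ)=\cosh L+c\sum_l\gamma_l\cosh(L-t_l)\,y(t_l)=\dot y(L+),$$
where $y$ is defined recursively by $y(t)=\sinh t+c\sum_l\gamma_l\sinh((t-t_l)^+)\,y(t_l)$.

Between jumps, $\ddot y=y$. At $t_l$, the derivative $\dot y$ jumps by $c\gamma_ly(t_l)$. So $\psi=\dot y+cay$ is continuous, and on $[0,L]$,
$$\dot y=-cay+\psi,\qquad\dot\psi=ca\psi+(1-c^2)y,\qquad y(0)=0,\quad\psi(0)=1. \tag{15}$$
We have shown that
$$F(c):=\psi(L)=\cosh L\prod_j(1-cs_j).$$
By (15), $F(\pm1)=\exp(\pm\int_0^La)=1$. Dividing $F(-1)$ by $F(1)$, and $|F(\mathrm i\tan\omega)|^2$ by $F(1)F(-1)$, gives
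$$\prod_j(1+\kappa_j)=1,\qquad|F(\mathrm i\tan\omega)|^2=\prod_j\frac{1+s_j^2\tan^2\omega}{1-s_j^2}. \tag{16}$$

**Step 2: growth on the imaginary axis.** Define $\lambda(\omega)=\log|F(\mathrm i\tan\omega)|$, which is nonnegative by (16). With $c=\mathrm i\tan\omega$ and $\zeta=y\sec\omega$, system (15) becomes
$$\dot\zeta=-ca\zeta+\psi\sec\omega,\qquad\dot\psi=ca\psi+\zeta\sec\omega .$$
Because $ca$ is purely imaginary,
$$\tfrac d{dt}\big(|\zeta|^2+|\psi|^2\big)=4\sec\omega\,\operatorname{Re}(\zeta\bar\psi)\le2\sec\omega\,\big(|\zeta|^2+|\psi|^2\big).$$
This proves (13).

For the square waves, $\int_0^ta\to0$ uniformly. In the variables $\zeta\exp(c\int_0^ta)$ and $\psi\exp(-c\int_0^ta)$, the coefficients of the system converge uniformly to those with $a=0$. Hence $\psi(L)\to\cosh(L\sec\omega)$.

**Step 3: Fourier coefficients.** Put $\varrho_j=(1-|s_j|)/(1+|s_j|)$, which equals $(1+\kappa_j)^{-1}$ when $s_j>0$ and $1+\kappa_j$ when $s_j<0$. By (16), $2\lambda=\sum_j\chi_j$, where
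$$\chi_j=\log\frac{|1+\varrho_je^{2\mathrm i\omega}|^2}{\varrho_j\,|1+e^{2\mathrm i\omega}|^2}=-\log\varrho_j+2\sum_{k\ge1}\frac{(-1)^k}{k}\,(1-\varrho_j^k)\cos2k\omega .$$
The series converges in $L^2$. Since $\cos^2\omega=\frac12(1+\cos2\omega)$ and $(6-8\cos^2\omega)\cos^2\omega=-\cos2\omega-\cos4\omega$, we obtain
$$\langle\chi_j\cos^2\omega\rangle=\tfrac12(-\log\varrho_j-1+\varrho_j),\qquad\langle\chi_j(6-8\cos^2\omega)\cos^2\omega\rangle=\tfrac12(1-\varrho_j)^2 .$$
Let $D',W'$ be the sums (7) formed from the $\varrho_j$ with $s_j<0$. The two averages in (14) are then $\frac12(D+D')$ and $\frac12(W+W')$. It remains to prove $|D-D'|\le\frac12$ and $|W-W'|\le\frac12$.

**Step 4: interlacing.** For real $c$ with $|c|>1$, the quadratic form of $I+cJ$ is
$$\|\dot\xi+ca\xi\|^2-(c^2-1)\|\xi\|^2 .$$
The operator $R_c:\dot\xi+ca\xi\mapsto\xi$ on $L^2$ has kernel $\exp(-c\int_s^ta)\mathbf 1_{\{s<t\}}$. So the number of negative eigenvalues of $I+cJ$ equals the number of singular values of $R_c$ exceeding $(c^2-1)^{-1/2}$.

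The operator $R_c+R_{-c}^*$ has kernel $\exp(-c\int_0^ta)\exp(c\int_0^sa)$ on the whole square, so it has rank one. The singular value counts of $R_c$ and $R_{-c}$ therefore differ by at most one. Thus, for every $c>1$,
$$\big|\#\{j:s_j>1/c\}-\#\{j:s_j<-1/c\}\big|\le1 .$$
Both $1-\varrho_j$ and $(1-\varrho_j)^2$ increase from $0$ to $1$ as $|s_j|$ does. Integrating the counting inequality shows that, for each of them, the sums over $s_j>0$ and over $s_j<0$ differ by at most one. The two sums of $\log\varrho_j$ are equal, by the first identity in (16). This proves (14). ∎

### D. The error exponents

For a switching gain, define the defect
$$\Delta=\big\langle(L\sec\omega-\lambda)\cos^2\omega\big\rangle .$$
Its integrand is nonnegative by (13). We have
$$\langle\cos\omega\rangle=\frac2\pi,\qquad\langle6\cos\omega-8\cos^3\omega\rangle=\frac4{3\pi},\qquad|6-8\cos^2\omega|\le6.$$
With $W_L=4L/(3\pi)$, Lemma 5 therefore gives
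$$\Big|D-\frac2\pi L+\Delta\Big|\le\frac14,\qquad|W-W_L|\le6\Delta+\frac14. \tag{17}$$
Let $\mathcal E(L)$ be the sum of the first three terms on the right of (10).

*1) Converse.* We use the inequalities
$$|\sqrt W-\sqrt{W_L}|\le\frac{|W-W_L|}{\sqrt{W_L}},\qquad\log\frac{1+W}{1+W_L}\le\frac{|W-W_L|}{1+W_L}.$$
Together with Lemma 3 and (17), they give, uniformly over switching gains,
$$-\log V_a\le\mathcal E(L)-\big(1-O(L^{-1/2})\big)\Delta+O(1).$$
For large $L$, this is at most $\mathcal E(L)+O(1)$. By Lemma 4, the same bound holds for every $f\in\mathcal C$.

*2) Achievability.* Fix $L$ and take the square wave with $k$ periods. By Lemma 5 and dominated convergence,
$$\lim_{k\to\infty}\Delta=\big\langle[L\sec\omega-\log\cosh(L\sec\omega)]\cos^2\omega\big\rangle\le\tfrac12\log2 .$$
Hence $\Delta\le1$ for all large $k$. Lemma 3 and (17) then give $-\log V_a=\mathcal E(L)+O(1)$.

By Lemma 4, sufficiently fine mollifications of $a$ have value at most $2V_a$. In the original units, they correspond to smoothed triangular waves $f\in\mathcal C$ with slopes $\pm M$. As $k\to\infty$, the primitive of $a$ tends uniformly to zero, so $f\to\ell/t^*$ uniformly on $[0,\ell]$. This proves Theorem 2. ∎

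## V. Discussion

### A. A driftless vehicle and a curved shore

Take the vehicle of [2], with $n=1$ and $b=0$. Let the unsafe region be $x\ge g(t)$, where $g$ is smooth and positive. Reaching the shore at time $t$ requires action $g(t)^2/(2t)$. Suppose that this function has a unique minimizer $t^*$ on $(0,T]$, which is interior and has positive second derivative. Then
$$g(t^*)=2t^*g'(t^*),\qquad\kappa_1:=\frac{2t^*g''(t^*)}{g'(t^*)}>-1 .$$
The most likely crash path is $x^*(t)=2g'(t^*)(t\wedge t^*)$. It meets the shore transversally, and only at $t^*$, because $g(t)>g(t^*)\sqrt{t/t^*}$ for $t\neq t^*$.

Since $\kappa_1>-1$, the equation $x=g(s)+2g'(s)(t-s)$ defines a smooth function $s(t,x)$ near the arc, equal to $t^*$ on it. The function $S=2g'(s)^2(s-t)$ has $S_x=-2g'(s)$ and $S_t=2g'(s)^2$, and it vanishes on the shore. So Assumption 1 holds.

Here $B=0$ and $P(t^*)=2g''(t^*)/g'(t^*)$, so the only possible nonzero eigenvalue of $K$ is $\kappa_1$. Theorem 1 gives
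$$\lim_{\delta\to0}p_\delta=2\,\Phi\!\left(\frac{\Phi^{-1}(1-\epsilon/2)}{\sqrt{1+\kappa_1^+}}\right)-1 .$$
At a cape, where $g''(t^*)>0$, a constant bias is asymptotically optimal, as in [2], and the record carries evidence. In a bay, where $g''(t^*)<0$, a constant bias of random size imitates an accident perfectly in the limit, and $\lim d_\delta<\lim p_\delta$.

### B. Feedback information structure

The proof of Lemma 1 shows that the state feedback $-S_x$ achieves $\beta\ge1-\epsilon-o(1)$ against every admissible test. Some limit on the attacker's information is therefore necessary for attribution. We can locate the threshold for an attacker who measures the disturbance imperfectly.

Let $w=\rho v+\sigma v'$, where $v,v'$ are independent standard Brownian motions, $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$. Allow all almost surely square-integrable attacks adapted to $v$ and a private random seed.

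**Proposition 1.** *Under Assumption 1, the minimax value for this class of attacks tends to $V(\tilde\kappa)$, where $\tilde\kappa_j=[\sigma^2(1+\kappa_j)-1]^+$. The limit equals $1-\epsilon$ if and only if $\rho^2\ge\kappa_j/(1+\kappa_j)$ for all $j$.*

*Proof.* Given $v$ and the seed, $z$ is a deterministic translate of $\sigma v'$. The test (11), with weights $\tilde\kappa_j$ and statistics $Z_j^\delta/\sigma$, gives the upper bound as before.

For the lower bound, fix $0<\eta<\rho^2$. Consider the centered Gaussian path law whose coordinates along the $e_j$ are independent, with variances
$$\rho^{-2}\max\{\eta,\ (1+\kappa_j)^{-1}-\sigma^2\}.$$
These variances are positive and differ summably from $1$, so the law is equivalent to Wiener measure. By Hitsuda's theorem [17], every such centered Gaussian law is the law of $v+\int u\,dt$ for some square-integrable $u$ adapted to $v$.

Under the attack $\bar\theta+\delta\rho u$, the $Z_j$ are independent centered Gaussians with variances $\max\{\sigma^2+\eta,(1+\kappa_j)^{-1}\}$. The argument of Subsection IV-A gives the lower bound $V(\kappa^\eta)$, where $\kappa^\eta_j=[(\sigma^2+\eta)(1+\kappa_j)-1]^+$. This sequence has finitely many nonzero entries. Letting $\eta\downarrow0$ and using (V1) completes the proof. ∎

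## VI. Future work

Theorem 2 takes the small-noise limit before optimizing the autopilot, and so leaves open the best ripple wavelength at a fixed noise level. The design problem also remains open for multidimensional vehicles. Finally, a vehicle that waits near a stable equilibrium for a long time has many almost equally likely crash times. That regime is outside our fixed-horizon analysis, and it would require the attacker to imitate the timing of an accident as well as its shape.

## References

[1] J. Bhatti and T. E. Humphreys, "Hostile control of ships via false GPS signals: Demonstration and detection," *Navigation*, vol. 64, 2017.

[2] T. Tanaka, K. Sawada, Y. Watanabe, and M. Iwamoto, "Covert vehicle misguidance and its detection: A hypothesis testing game over continuous-time dynamics," arXiv:2409.05185.

[3] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

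[4] A. Patil, K. Morgenstein, L. Sentis, and T. Tanaka, "Path integral methods for synthesizing and preventing stealthy attacks in nonlinear cyber-physical systems," arXiv:2504.17118.

[5] H. Zhou and R. Hu, "Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach," arXiv:2605.05545.

[6] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in continuous-time in presence of a covert adversary," arXiv:2509.17778.

[7] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

[8] W. H. Fleming and M. R. James, "Asymptotic series and exit time probabilities," *Ann. Probab.*, vol. 20, 1992.

[9] S. A. Almada Monter and Y. Bakhtin, "Scaling limit for the diffusion exit problem in the Levinson case," arXiv:1006.2766.

[10] T. Grafke, T. Schäfer, and E. Vanden-Eijnden, "Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise," arXiv:2103.04837.

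[11] E. Vanden-Eijnden and J. Weare, "Rare event simulation of small noise diffusions," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[13] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[15] V. E. Zakharov and L. D. Faddeev, "Korteweg–de Vries equation: A completely integrable Hamiltonian system," *Funct. Anal. Appl.*, vol. 5, 1971.

[16] I. M. Gel'fand and A. M. Yaglom, "Integration in functional spaces and its applications in quantum physics," *J. Math. Phys.*, vol. 1, 1960.

[17] M. Hitsuda, "Representation of Gaussian processes equivalent to Wiener process," *Osaka J. Math.*, vol. 5, 1968.
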